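# Few-Shot In-Context Learning of Nonlinear Evolution Operators: $r+d$ Examples for $r$ Unknown Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context operator learning, a neural network is shown a few input and output pairs of an unknown operator and must evaluate that operator on a new input. The existing universality theorem for this task needs prompts whose length grows with the accuracy, whereas a handful of examples works in practice. In this work, we determine the number of examples for the time-stepping operators of nonlinear, possibly nonlocal, parabolic equations on the $d$-dimensional torus. These include Burgers, reaction–diffusion and two-dimensional Navier–Stokes equations. If the equation has $r$ unknown random coefficient *functions*, then $r+d$ random pairs of initial and final states almost surely determine its entire solution operator, with Lipschitz stability. This holds for all but countably many time steps and needs no smallness assumption. The form of the equation may also be unknown within a countable library. The count $r+d$ is optimal for every $r$ and $d$. For smooth data, a DeepOSets network reaches accuracy $\varepsilon$ from these examples with high probability, using $O(\varepsilon^{-\kappa})$ weights for every $\kappa>0$.

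## 1 Introduction

A central task for PDE foundation models is to advance a state in time without being told the governing equation. In the in-context approach, the equation is conveyed by a prompt of pairs $(u(0),u(T))$, and no weights are updated [19, 20].

Chiu, Nambiar, Syed, Siegel and Braga-Neto [6] formulated this task as learning a compact set of operators, and proved that their attention-free DeepOSets architecture is universal for it. Their theorem requires the prompt to be a fine net of the set of inputs, while their experiments use at most 39 examples. They leave open how many examples and how many weights are needed for operators arising from PDEs. They also observe that a class parametrized by a constant needs less context than one parametrized by a function.

We answer both questions for equations of the form

$$\partial_tu=F_\theta(u):=F_0(u)+\sum_{j=1}^r\theta_j(x)F_j(u),\qquad u(0)=f. \tag{1}$$

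The operators $G_\theta:f\mapsto u(T)$ are nonlinear and form an infinite-dimensional class. Nevertheless, the number of examples does not depend on the accuracy. Each unknown function costs one example, and so does each space dimension.

The difficulty is that nothing is observed between times $0$ and $T$. Since $\partial_tu$ is unknown, (1) cannot be read as a linear equation for $\theta$. We instead show that a second equation fitting the prompt must be as generic as the true one. A generic equation is already locally rigid given all but one of the examples, so it cannot adapt to the last one.

### 1.1 Our Contributions

1. We prove that $r+d$ random examples *determine the operator exactly and stably*, even against equations of a different form (Theorem 5.1).
2. We prove that DeepOSets attains any accuracy from these examples with *subpolynomially many weights* (Theorem 5.3).
3. We prove a version that is *uniform over compact classes*, again with a prompt length independent of the accuracy (Theorem 5.4).
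4. We prove that *the count is optimal*. With fewer than $r+d$ examples stability can fail, and with $r$ examples uniqueness can fail (Theorem 6.1).

## 2 Related Work

In-context operator learning was introduced with ICON [19] and applied to evolution equations in [20]. DeepOSets [6] combines Deep Sets [22] with DeepONet [12]. Approximation rates for multi-operator learning are known when the parameter is passed to the network [18]. For linear elliptic equations, polylogarithmically many examples in $1/\varepsilon$ suffice [4, 15].

For finitely many unknown *numbers*, Sontag [16] proved that $2r+1$ random experiments identify an analytic system with $r$ parameters. Boullé, Halikias, Otto and Townsend [3] proved a zero-one law for identifying finitely many dictionary coefficients from one response. Our Lemma A.3 is a form of Sontag's dimension count. In finite dimensions, it is a known principle that one extra generic measurement turns local uniqueness into global uniqueness [5].

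Recovering a coefficient from a final state is the classical problem of final overdetermination. Rundell [14] and Isakov [8] proved uniqueness under sign or monotonicity conditions. Triki [17] recovered a diffusion coefficient for large $T$, and Kaltenbacher and Rundell [9] recovered two coefficients under conditions that give a contraction. Choulli and Yamamoto [7] used analytic Fredholm theory to prove generic local well-posedness. We take the Fredholm structure and the use of analytic continuation from this literature. To our knowledge, it contains no global theorem for general nonlinear equations with several unknown functions, and no optimal count.

We also use Angenent's rescaling of time [2] and the emulation of iterative solvers by networks [10, 13]. Whitney-type counts for pointwise rank conditions, related to our $d$ extra examples, appear in hybrid imaging [1].

## 3 Mathematical Formulation of Few-Shot Operator Learning

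Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and fix an integer $s>d/2+1$. Coefficients, inputs and outputs will lie in the Sobolev spaces

$$Z=H^s(\mathbb T^d),\qquad X=H^{s+1}(\mathbb T^d),\qquad Y=H^{s+2}(\mathbb T^d),$$

respectively. The space $Z$ is an algebra contained in $C^1$. Solutions are sought in

$$W_T=H^1(0,T;Z)\cap L^2(0,T;Y)\subset C([0,T];X).$$

A *term* is a map $F(u)=B:\nabla^2u+P(\Lambda_1u,\dots,\Lambda_Nu)$. Here $B$ is a constant real symmetric matrix and $P$ is a real polynomial. The $\Lambda_l$ are Fourier multipliers that preserve real functions and have symbols of size $O(1+|k|)$.

**Definition 3.1 (Model).** A *model with $r\ge1$ unknown functions* consists of terms $F_0,\dots,F_r$, with $F_1,\dots,F_r$ linearly independent, and a nonempty open set $\Theta\subset Z^r$. For every $\theta\in\Theta$ we require that

- the matrix $a_\theta(x)=B_0+\sum_j\theta_j(x)B_j$ is positive definite for all $x$;
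- equation (1) has a solution in $W_T$ for every real $f\in X$ and every $T>0$.

A *library* is a finite or countable family of models.

For a fixed time step $T$, we write $G_\theta(f)=u(T)$. Lemma A.1 shows that $G_\theta$ is well defined and maps $X$ into $Y$. Objects belonging to a second model carry a prime.

A probability measure on a separable Hilbert space is *admissible* if it is absolutely continuous with respect to a Gaussian measure with injective covariance. A Gaussian process with the periodized squared-exponential kernel is admissible, and remains so when conditioned on a nonempty open set. Throughout, the inputs $f_1,\dots,f_m$ are drawn independently from an admissible law $\mu$ on $X$, and independently of the operator.

### 3.1 Examples of models

**Burgers' equation.** The equation $u_t+uu_x=\nu(x)u_{xx}$ with $\nu>0$ has $r=d=1$, so two examples will suffice. Five will suffice for $u_t=\theta_1u_{xx}+\theta_2uu_x+\theta_3u+\theta_4$ with $\theta_1>0$.

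**Reaction–diffusion equations.** The equation $u_t=\theta_1\Delta u+\theta_2+\theta_3u+\theta_4u^2+\theta_5u^3$ with $\theta_1>0>\theta_5$ has $r=5$.

**Two-dimensional Navier–Stokes.** With unknown drag and forcing, the vorticity solves $u_t+(\nabla^\perp\Delta^{-1}u)\cdot\nabla u=\nu\Delta u+\theta_1u+\theta_2$, where $\Delta^{-1}$ annihilates constants. Here $r=d=2$, so four examples will suffice.

Global existence is standard in each case. The maximum principle bounds $u$, linear $L^p$ theory then bounds $\nabla u$, and energy estimates bound the Sobolev norms.

### 3.2 Determination by a prompt

**Definition 3.2 (Stable determination).** The prompt $(f_i,G(f_i))_{i=1}^m$ *determines $G$ stably against a model $\mathcal M'$* if, for all compact sets $\Theta_c\subset\Theta'$ and $V\subset X$, there is a constant $C$ such that

$$\sup_{f\in V}\|G'_{\theta'}(f)-G(f)\|_Y\le C\max_{i\le m}\|G'_{\theta'}(f_i)-G(f_i)\|_Y\qquad\text{for all }\theta'\in\Theta_c. \tag{2}$$

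In particular, every operator of $\mathcal M'$ that reproduces the prompt then equals $G$ on all of $X$.

## 4 The DeepOSets Architecture

Given a grid $\mathbf x$, a query $f_q$ and a point $x$, the DeepOSets network of [6] returns

$$\hat G(f_q)(x)=\Psi(x)\cdot\rho\Big(f_q(\mathbf x),\frac1m\sum_{i=1}^m\Phi\big(f_i(\mathbf x),G(f_i)(\mathbf x)\big)\Big).$$

We take $\Phi$, $\rho$ and $\Psi$ to be ReLU networks. The *size* is the number of grid points plus the number of nonzero weights. The *error* on a query set $V$ is

$$\|\hat G-G\|_{\mathcal O}=\sup_{f_q\in V}\|\hat G(f_q)-G(f_q)\|_\infty .$$

## 5 Few-Shot Universality of DeepOSets

**Theorem 5.1 ($r+d$ examples suffice).** For every library there is a countable set $\mathcal T\subset(0,\infty)$ with the following property. Let $T\notin\mathcal T$, let $\mathcal M$ be a model of the library with $r$ unknown functions, and draw $\theta\in\Theta$ from an admissible law. If $m\ge r+d$, then almost surely the prompt determines $G_\theta$ stably against every model of the library with at most $r$ unknown functions, including $\mathcal M$ itself.

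**Remark 5.2.** Only the true coefficient is random; the competitors are arbitrary. Thus any fitting equation with the fewest unknown functions has the correct operator.

A model contributes no exceptional times if $F_0=0$ and $\Theta$ is a cone. Indeed, its exceptional set (Lemma A.6) is then countable and invariant under dilations. The same holds for $u_t+uu_x=\nu(x)u_{xx}$, by the symmetry $(T,\nu,f)\mapsto(T/\lambda,\lambda\nu,\lambda f)$. The Burgers and reaction–diffusion examples are therefore covered for every $T$.

*Overview of the proof.* The complete proof is in Appendix A.

Let $J$ be the derivative of the outputs $y_i=G_\theta(f_i)$ with respect to $\theta$. Up to an isomorphism and a compact operator, $J$ is multiplication by the matrix $(F_j(y_i)(x))$. This matrix generically has rank $r$ at every $x$ for $r+d$ real examples, and already for $r+d-1$ complex ones.

Restarting the solutions just before time $T$ keeps the matrix fixed and makes $J$ injective. By analytic continuation, $J$ is generically injective.

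Almost surely, any competitor extends to an analytic family $\theta'=\sigma(\theta,f_1,\dots,f_m)$. An index computation shows that $\sigma$ is locally invertible in $\theta$, so the competitors fill an open set. Generic injectivity for $m-1$ complex examples then forces $\sigma$ to be independent of $f_m$. The two operators therefore agree near $f_m$, and hence everywhere.

The next theorem turns this into a network. Its proof, and that of Theorem 5.4, is in Appendix B.

**Theorem 5.3 (Network size).** Suppose that every model of a library has at most $r$ unknown functions. Fix $T\notin\mathcal T$ and $m\ge r+d$. Draw a model from any distribution on the library, and its coefficient $\theta$ from an admissible law. Assume that $\theta$ and the $f_i$ are almost surely smooth, and let $V$ be compact in $C^\infty(\mathbb T^d)$.

Then for all $\eta,\kappa>0$ there is a constant $C$ such that, for each $\varepsilon\in(0,1)$, some DeepOSets network of size at most $C\varepsilon^{-\kappa}$ satisfies

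$$\mathbb P\big(\|\hat G-G_\theta\|_{\mathcal O}<\varepsilon\big)\ge1-\eta .$$

The randomness of $\theta$ and the restriction on $T$ can both be removed, if the prompt length may depend on the class.

**Theorem 5.4 (Uniform few-shot universality).** Let $T>0$. Let $\mathcal K$ be a finite union of classes $\{G_\theta:\theta\in\Theta_c\}$, each given by a model and a compact set $\Theta_c\subset\Theta$. There are $C,c>0$, depending only on $\mathcal K$ and $\mu$, such that the following hold.

(a) For every $G\in\mathcal K$, the probability that a different operator in $\mathcal K$ reproduces $m$ examples of $G$ is at most $Ce^{-cm}$.

(b) If $3Ce^{-cm}\le\eta$, then for every compact $V\subset X$ and every $\varepsilon>0$ there is one DeepOSets network with $\sup_{G\in\mathcal K}\mathbb P(\|\hat G-G\|_{\mathcal O}\ge\varepsilon)\le\eta$.

## 6 Optimality of the Number of Examples

Consider the library of two models

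$$\mathcal M_\nu:\quad \partial_tu=\nu\Delta u-u^{2r+1}+\sum_{j=1}^r\theta_j(x)u^j,\qquad\Theta=Z^r,\qquad\nu\in\{1,2\}. \tag{3}$$

**Theorem 6.1.** Let $r,d\ge1$ and $T>0$, and let the true model be $\mathcal M_1$. Each of the following holds on a nonempty open set of $(\theta,f_1,\dots,f_m)$, and so with positive probability under nondegenerate Gaussian laws.

(a) If $m\le r$, a different operator of the library reproduces the prompt. If $m<r$, it can be taken in $\mathcal M_1$.

(b) If $m<r+d$, the prompt does not determine $G_\theta$ stably against $\mathcal M_1$.

The proof is in Appendix C. Thus $r+d$ is the exact threshold for stable determination. In one dimension, $r+1$ is also the exact threshold for uniqueness.

## 7 Discussion and Limitations

The constants in Theorems 5.1, 5.3 and 5.4 come from compactness and are not explicit. The network results concern existence and say nothing about training. We treat periodic, second-order parabolic equations, so boundaries and inviscid limits are not covered. Optimality is over all libraries, and a particular model may need fewer examples. For $d\ge2$, we do not know whether $r+1$ examples always give uniqueness without stability.

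## 8 Conclusion

For nonlinear parabolic equations, a prompt need not cover the input space. Its required length is set by the number of unknown functions and the space dimension. With $r+d$ examples, a generic operator is determined exactly and stably, and an attention-free network of subpolynomial size can evaluate it.

## A Proof of Theorem 5.1

Initial data may be real or complex in this appendix, but $\theta$ is always real. Let $\mathbb K$ denote $\mathbb R$ or $\mathbb C$. For linear operators, $\simeq$ means equality up to a compact operator.

Put $A_\theta=a_\theta:\nabla^2$. We use two standard linear facts.

**(L1)** $A_\theta-1:Y\to Z$ is an isomorphism.

**(L2)** If $R\in C([0,T];\mathcal L(X,Z))$, then $v\mapsto(\partial_tv-A_\theta v-Rv,\ v(0))$ is an isomorphism from $W_T$ onto $L^2(0,T;Z)\times X$.

The commutator bound $\|[\partial^\alpha,a_\theta]\nabla^2v\|_{L^2}\le C\|v\|_X$ for $|\alpha|\le s$ reduces the a priori estimates to the $L^2$ theory for $C^1$ coefficients. One concludes by the method of continuity, using the maximum principle for (L1) and Gronwall's inequality for (L2).

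**Lemma A.1.** The set of $(T,\theta,f)\in(0,\infty)\times\Theta\times X_{\mathbb C}$ for which (1) has a solution in $W_T$ is open. The solution is unique. The map $S(T,\theta,f)=u(T)$ is analytic with values in $Y_{\mathbb C}$, is holomorphic in $f$, and satisfies

$$\partial_TS=F_\theta(S). \tag{4}$$

*Proof.* The difference of two solutions solves a homogeneous equation of the form (L2), which gives uniqueness.

The function $U(t)=u(Tt)$ solves $\partial_tU=TF_\theta(U)$ with $U(0)=f$. This is a continuous polynomial equation for $U\in W_1$, and its derivative in $U$ is invertible by (L2). The analytic implicit function theorem gives openness and shows that $U\in W_1$ is analytic in $(T,\theta,f)$ and holomorphic in $f$.

Since $T\partial_TU=t\partial_tU$, we have

$$S=\int_0^1\partial_t(tU)\,dt=\int_0^1(U+T\partial_TU)\,dt. \tag{5}$$

Integration in $t$ is bounded from $W_1$ to $Y$, so $S$ is analytic in $Y$. Identity (4) is equation (1) at time $T$. ∎

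For a tuple $\mathbf f=(f_1,\dots,f_n)$, write $\mathbf y=\mathbf S(T,\theta,\mathbf f)$ for the tuple of outputs, and set

$$J=D_\theta\mathbf S:Z^r\to Y^n,\qquad M=M(\mathbf y)=\big(F_j(y_i)\big)_{1\le i\le n,\ 1\le j\le r}.$$

For complex data, $J$ is extended complex-linearly. We say that $M$ has *full rank* if $M(x)$ has rank $r$ at every $x$. It then has the left inverse $M^+=(M^*M)^{-1}M^*$, whose entries lie in $Z$.

**Lemma A.2.** We have $(A_\theta-1)J\simeq-M$ as operators from $Z^r$ to $Z^n$. If $M$ has full rank, then $J$ has finite-dimensional kernel and closed range.

*Proof.* Differentiating (4) in $\theta$ gives

$$D_\theta\partial_T\mathbf S=DF_\theta(\mathbf y)J+M.$$

The left side is bounded into $Y^n$ by Lemma A.1. Moreover, $DF_\theta(y_i)-A_\theta$ is bounded from $X$ to $Z$. The first claim follows because $Y$ embeds compactly in $X$. If $M$ has full rank, then $-M^+(A_\theta-1)$ is a left inverse of $J$ up to a compact operator. ∎

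**Lemma A.3.** Let $E,E'$ be separable Hilbert spaces over $\mathbb K$, let $O\subset E$ be open and connected, and let $\Sigma$ be a manifold of real dimension $k$. Let $h:\Sigma\times O\to E'$ be $\mathbb K$-analytic in the second variable. Assume that $h$ and all its directional derivatives in that variable are jointly $C^1$, and that no $h(w,\cdot)$ vanishes identically.

Let $\gamma$ be a nondegenerate Gaussian measure on $E$, invariant under multiplication by $i$ if $\mathbb K=\mathbb C$. If $n\dim_{\mathbb R}\mathbb K>k$, then

$$\{\mathbf f\in O^n:\ h(w,f_1)=\dots=h(w,f_n)=0\text{ for some }w\in\Sigma\}$$

is $\gamma^{\otimes n}$-null.

*Proof.* Fix countably many directions in the Cameron–Martin space of $\gamma$ that are dense in $E$. Fix also countably many linear functionals separating the points of $E'$.

Suppose $h(w,f_i)=0$. Since $h(w,\cdot)$ vanishes on no ball, there are a direction $e_i$ and a functional $\ell_i$ such that $t\mapsto\ell_ih(w,f_i+te_i)$ has a zero of finite order $\nu_i+1$ at $t=0$. Then $g_i=\partial_{e_i}^{\nu_i}\ell_ih$ satisfies

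$$g_i(w,f_i)=0\ne\partial_{e_i}g_i(w,f_i).$$

There are countably many choices of $(e_i,\ell_i,\nu_i)_{i\le n}$, so fix one. On a slice $\{(f_i+t_ie_i)_i:t\in\mathbb K^n\}$, these conditions determine $t$ locally as a $C^1$ function of $w$. The possible $t$ therefore lie in countably many $C^1$ images of open subsets of $\mathbb R^k$, and form a Lebesgue-null set.

The conditional laws of $\gamma^{\otimes n}$ on the slices are nondegenerate Gaussians. All sets involved are projections of Borel sets, hence measurable. Integrating over the slices proves the claim. ∎

Call a set *thin* if it is covered by the zero sets of countably many real-analytic functions, each defined and not identically zero on a connected open set. Taking $\Sigma$ to be a point shows that thin sets are null for every admissible law.

**Lemma A.4.** Let $\mathcal M,\mathcal M'$ be models, and let $T>0$ and $\theta\in\Theta$.

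(a) If $n\ge r'+d$, then $M'(\mathbf S(T,\theta,\mathbf f))$ has full rank for $\mu^{\otimes n}$-almost every $\mathbf f$.

(b) If $n\ge r'+d-1$, every real $\mathbf f$ is a limit of complex tuples for which this matrix has full rank.

*Proof.* For $x\in\mathbb T^d$ and $0\ne c\in\mathbb K^{r'}$, put $g_{x,c}(u)=\sum_jc_jF'_j(u)(x)$. This is continuous on $X$. We claim that $g_{x,c}(S(T,\theta,f))$ cannot vanish for all real $f$.

Suppose it does. Replacing $f$ by later states of its solution gives $g_{x,c}(S(t,\theta,f))=0$ for all $t\ge T$. By analyticity this holds for all $t>0$, and letting $t\to0$ gives $g_{x,c}(f)=0$. By translation invariance, $\sum_jc_jF'_j=0$, which contradicts linear independence.

Now apply Lemma A.3 to $h((x,c),f)=g_{x,c}(S(T,\theta,f))$ on each manifold $\Sigma_j=\mathbb T^d\times\{c:c_j=1\}$. The required regularity holds because $Z\subset C^1$.

In the real case $O=X$, and $\dim\Sigma_j=d+r'-1<n$. In the complex case, let $O$ be the component of the domain of $S(T,\theta,\cdot)$ that contains $X$. Then $\dim\Sigma_j=d+2r'-2<2n$, and null sets have empty interior. ∎

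**Lemma A.5.** Let $\mathbf u$ be a tuple of real or complex solutions on $[0,T]$ such that $M(\mathbf u(T))$ has full rank. Then $J(\tau,\theta,\mathbf u(T-\tau))$ is injective for all small $\tau>0$.

*Proof.* Unmarked norms are $L^2$ norms, and constants are independent of $\tau\le T/2$. The operator $L=-\operatorname{div}(a_\theta\nabla)$ is self-adjoint and nonnegative, with form domain $H^1$.

Let $\phi$ lie in the kernel. The linearized solution $v$ satisfies

$$\partial_tv+Lv=M_t\phi+R_tv,\qquad v(T-\tau)=v(T)=0.$$

Here $M_t=M(\mathbf u(t))$, and the operators $R_t:H^1\to L^2$ are uniformly bounded. By Lemma A.1, $M_t$ is Lipschitz in $t\in[T/2,T]$ in the supremum norm.

We use Duhamel's formula and $\|(1+L)^\beta e^{-tL}\|\le Ct^{-\beta}$. Taking $\beta=1/2$ gives $\sup_t\|v\|_{H^1}\le C\|\phi\|$ for small $\tau$. The source term is therefore $O(\|\phi\|)$, and $\beta=3/4$ gives $\sup_t\|(1+L)^{3/4}v\|\le C\|\phi\|$.

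Since $\|(e^{-tL}-1)(1+L)^{-1/4}\|\le t^{1/4}$, Duhamel's formula on $[T-t,T]$ now yields

$$\|v(T-t)\|_{H^1}=\|v(T)-v(T-t)\|_{H^1}\le Ct^{1/4}\|\phi\|.$$

Hence $b(t)=(M_{T-t}-M_T)\phi+R_{T-t}v(T-t)$ satisfies $\|b(t)\|\le Ct^{1/4}\|\phi\|$.

Put $q_\tau(\lambda)=\int_0^\tau e^{-t\lambda}dt$. The condition $v(T)=0$ reads

$$q_\tau(L)M_T\phi=-\int_0^\tau e^{-tL}b(t)\,dt.$$

For $t\le\tau$ we have $q_\tau(\lambda)\ge te^{-t\lambda}$, so $\|q_\tau(L)^{-1}e^{-tL}\|\le1/t$. As $M_T$ has full rank,

$$c\|\phi\|\le\|M_T\phi\|\le\int_0^\tau\|b(t)\|\frac{dt}t\le C\tau^{1/4}\|\phi\|.$$

For small $\tau$ this forces $\phi=0$. ∎

For given $n$ and $\mathbb K$, let $\mathcal E$ be the open set of $(T,\theta,\mathbf f)$, with $\mathbf f\in X_{\mathbb K}^n$, for which the solutions exist and $M$ has full rank. Let $\mathcal E_T$ be its slice at time $T$. Call $T$ *exceptional* for the model if, for some $n$ and $\mathbb K$, the operator $J$ is noninjective on a nonempty open subset of $\mathcal E_T$.

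**Lemma A.6.** A model has at most countably many exceptional times. At every other time, $J$ is injective on an open dense subset of $\mathcal E_T$ whose complement in $\mathcal E_T$ is thin.

*Proof.* Fix a point of $\mathcal E$ and let $N$ be the kernel of $J$ there. By Lemma A.2, $N$ is finite-dimensional, and the compression of $J^*J$ to $N^\perp$ is invertible near this point. The determinant $g$ of the Schur complement on $N$ is real-analytic. It vanishes exactly where $J$ is noninjective.

Consequently, the interior of the noninjective set is both open and closed in $\mathcal E$. Every point $(T,\theta,\mathbf f)\in\mathcal E$ lies on the continuous path

$$\tau\mapsto(\tau,\theta,\mathbf u(T-\tau)),\qquad0<\tau\le T.$$

The outputs are constant along this path, so it stays in $\mathcal E$. By Lemma A.5 it contains an injective point. The interior of the noninjective set is therefore empty.

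Cover $\mathcal E$ by countably many products $I\times B$ of an interval and a ball, each carrying such a function $g$. On each product, choose $b\in B$ with $g(\cdot,b)$ not identically zero. Then $g(T,\cdot)$ can vanish on an open subset of $B$ only if $T$ is one of the countably many zeros of $g(\cdot,b)$. At a nonexceptional time no $g(T,\cdot)$ vanishes identically, which gives the second claim. ∎

The last lemma says that solutions of an analytic Fredholm equation generically persist, even when the equation is overdetermined.

**Lemma A.7.** Let $\mathcal R(p,z)$ be an analytic map from an open subset of a product of real separable Hilbert spaces into a Hilbert space. Suppose that $D_z\mathcal R$ has finite-dimensional kernel and closed range at every zero of $\mathcal R$.

(a) Near each zero, all zeros have the form $(p,\Gamma(p,w))$, where $w\in\mathbb R^k$ for some finite $k$ and $\Gamma$ is analytic on a product of balls.

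(b) For $p$ outside a thin set, every zero $(p,z)$ admits an analytic map $\sigma$ near $p$ with $\sigma(p)=z$ and $\mathcal R(\tilde p,\sigma(\tilde p))=0$ for all nearby $\tilde p$.

*Proof.* At a zero $(p_0,z_0)$, let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the kernel and range of $D_z\mathcal R$. The map

$$(p,z)\mapsto(p,\ \Pi_0(z-z_0),\ \Pi_1\mathcal R(p,z))$$

is a local analytic diffeomorphism. Evaluating its inverse at $(p,w,0)$ proves (a).

Countably many such neighborhoods cover the zeros. So it suffices to prove (b) for $h(p,w)=\|\mathcal R(p,\Gamma(p,w))\|^2$. We do this for every scalar analytic $h$ on a product of balls, by induction on $k$.

If $h$ vanishes identically, take $w$ constant. Otherwise, discard the thin set of $p$ for which $h(p,\cdot)$ vanishes identically. If $k=0$, no zeros remain.

If $k\ge1$, then at each remaining zero some derivative $g=\partial_w^\alpha h$ satisfies $g=0\ne\partial_{w_j}g$ for some $j$. The remaining zeros therefore lie on countably many analytic graphs $w_j=\psi(p,(w_l)_{l\ne j})$ over products of balls. Apply the induction hypothesis to the restriction of $h$ to each graph. ∎

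*Proof of Theorem 5.1.* Let $\mathcal T$ be the union of the exceptional sets of the models in the library. Fix $T\notin\mathcal T$ and omit it from the notation. Since the library is countable, we may fix a competing model $\mathcal M'$ with $r'\le r$.

Write $p=(\theta,\mathbf f)$ and $\mathbf y=\mathbf S(p)$. By Lemmas A.4(a) and A.6, almost every $p$ lies in the open set where $M(\mathbf y)$ and $M'(\mathbf y)$ have full rank and $J$ is injective. For $p$ in this set and $\theta'\in\Theta'$, put

$$\mathcal R(p,\theta')=\mathbf S'(\theta',\mathbf f)-\mathbf S(\theta,\mathbf f).$$

At a zero, both models have the outputs $\mathbf y$. Lemma A.2 therefore applies to $J'=D_{\theta'}\mathcal R$, and Lemma A.7 applies to $\mathcal R$. Remove the resulting thin set. We call $p$ *good* if it survives this for every $\mathcal M'$ with $r'\le r$. Almost every $p$ is good.

Let $p$ be good, let $\mathcal R(p,\theta')=0$, and let $\sigma$ be given by Lemma A.7(b).

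**Step 1: $r'=r$, and $D=D_\theta\sigma(p)$ is invertible.** Differentiation gives $J'D=J$, so $D$ is injective.

Write $A=A_\theta$ and $A'=A'_{\theta'}$. By (L1), $Q=(A'-1)(A-1)^{-1}$ is an isomorphism of $Z$. For smooth $\chi$, the commutator

$$[Q,\chi]=\big([A',\chi]-Q[A,\chi]\big)(A-1)^{-1}$$

is compact, since $[A,\chi]$ and $[A',\chi]$ have order one. By density, it is compact for every $\chi\in Z$. Letting $Q$ act componentwise, Lemma A.2 gives

$$M'D\simeq-(A'-1)J'D=-Q(A-1)J\simeq QM\simeq MQ. \tag{6}$$

Thus multiplication by the matrix $(I-M'M'^+)M$ is compact. A compact multiplication operator on $Z$ is zero, as one sees by applying it to normalized Fourier modes of increasing frequency. Hence $M=M'N$ with $N=M'^+M$.

Since $M$ has rank $r\ge r'$ everywhere, we get $r'=r$, and $N(x)$ is invertible for all $x$. By (6), $D\simeq NQ$ is a compact perturbation of an isomorphism. It is injective, so it is invertible.

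**Step 2: $\sigma$ does not depend on $f_m$.** By Step 1, $(\vartheta,\mathbf g)\mapsto(\vartheta',\mathbf g)$ with $\vartheta'=\sigma(\vartheta,\mathbf g)$ is an analytic change of coordinates near $p$. Let $\psi(\vartheta',\mathbf g)$ be the partial derivative $D_{g_m}\sigma(\vartheta,\mathbf g)$, regarded as a function of the new coordinates.

For $i<m$, differentiate $S'(\sigma(\vartheta,\mathbf g),g_i)=S(\vartheta,g_i)$ with respect to $g_m$. This gives

$$J'(\vartheta',g_1,\dots,g_{m-1})\,\psi(\vartheta',\mathbf g)=0. \tag{7}$$

The power series of $\psi$ extends it to a ball $B$ around $(\theta',\mathbf f)$ in which $\vartheta'$ is real and $\mathbf g$ is complex. Identity (7) holds on $B$ by holomorphy in $\mathbf g$.

We have $m-1\ge r+d-1$. By Lemma A.4(b), with both models equal to $\mathcal M'$, the first $m-1$ outputs give a full-rank matrix somewhere in $B$. By Lemma A.6, the first factor in (7) is then injective on a nonempty open subset of $B$. So $\psi$ vanishes there, and by analyticity on all of $B$.

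**Step 3: the operators agree.** Vary only the last input. By Step 2, $\sigma$ remains equal to $\theta'$, so $G'_{\theta'}(g)=G_\theta(g)$ for all $g$ near $f_m$. Both operators are analytic on the connected space $X$. Hence they agree everywhere.

**Step 4: stability.** Fix compact sets $\Theta_c$ and $V$. At each zero $\theta''\in\Theta_c$ of $\mathcal R(p,\cdot)$, the derivative $J'=JD^{-1}$ is bounded below, and $G'_{\theta''}=G_\theta$. For $\theta'$ near $\theta''$ we therefore have

$$\sup_{f\in V}\|G'_{\theta'}(f)-G_\theta(f)\|_Y\le C\|\theta'-\theta''\|_{Z^r}\le C'\|\mathcal R(p,\theta')\|_{Y^m}.$$

Finitely many such open neighborhoods cover the zeros in $\Theta_c$. On the rest of $\Theta_c$, the left side is bounded and $\|\mathcal R(p,\cdot)\|$ is bounded away from zero. This proves (2). ∎

## B Proofs of Theorems 5.3 and 5.4

We use two results of Yarotsky [21]. Multiplication on $[-R,R]^2$ can be approximated to accuracy $\xi$ by a ReLU network with $O(\log(R/\xi))$ weights. A fixed $C^k$ function on a cube in $\mathbb R^D$ can be approximated with $O(\xi^{-D/k}\log(1/\xi))$ weights.

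We also note that a model remains a model when $s$ is increased and $\Theta$ is restricted accordingly. Indeed, for $u\in W_T$, the product estimate puts $P(\Lambda_1u,\dots,\Lambda_Nu)$ in $L^2(0,T;H^{s+1})$. So (L2) gains one derivative whenever the data allow it. By Lemma A.1 and equation (1), data in a compact subset of $C^\infty$ thus give solutions bounded in $C^\infty([0,T]\times\mathbb T^d)$.

*Proof of Theorem 5.3.* Almost surely, $(\theta,\mathbf f)$ is good under every ordering of the examples, and the values $f_i(0)$ are distinct. By tightness, there is a set of such points that has probability at least $1-\eta$, involves finitely many models, and is compact in $C^\infty$.

Order the examples so that $f_1(0)<\dots<f_m(0)$. Let $\Omega\subset X^m\times Y^m\times X$ be the resulting compact set of data $\omega=(\mathbf f,\mathbf y,f_q)$ with $f_q\in V$. It is bounded in $C^\infty$.

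**Step 1: a local choice of coefficient.** Fix $\omega_0\in\Omega$, generated by a coefficient $\theta_0$ of a model $\mathcal M$. Let $p_1$ be any point of our compact set with the same prompt. Its model has the same number of unknown functions as $\mathcal M$. This follows from Step 1 of Appendix A, with the larger model as the true one.

Hence there is a map $\sigma$ near $p_1$, as in Lemma A.7(b), with values in $\Theta$ and $\sigma(p_1)=\theta_0$. At nearby good points, $\sigma$ gives the true operator. By compactness, finitely many such maps serve all $\omega\in\Omega$ near $\omega_0$. We obtain coefficients $\theta(\omega)$ that give the true operator, lie in a compact subset of $\Theta$, and tend to $\theta_0$ as $\omega\to\omega_0$.

These coefficients are bounded in $C^\infty$. Indeed, (4) gives

$$\theta(\omega)=M(\mathbf y)^+\big(\partial_T\mathbf S(\theta(\omega),\mathbf f)-F_0(\mathbf y)\big).$$

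By Lemma A.1, this improves relative compactness in $H^k$ to relative compactness in $H^{k+2}$ for every $k\ge s$.

**Step 2: a contraction.** Take as unknown $z=(\theta,(U_i,\dot U_i)_i)\in Z^r\times W_1^{2m+2}$, where $i\in\{1,\dots,m,q\}$. Consider the system

$$\begin{aligned}
\partial_tU_i&=TF_\theta(U_i),&U_i(0)&=f_i,\\
\partial_t\dot U_i&=T\,DF_\theta(U_i)\dot U_i+TF_\theta(U_i),&\dot U_i(0)&=0,
\end{aligned}$$

together with $\int_0^1(U_i+\dot U_i)\,dt=y_i$ for $i\le m$. It has the form $\mathcal F(z)=\iota\omega$, with $\mathcal F$ a continuous polynomial and $\iota$ bounded and linear.

By (5), it has a solution $z(\omega)$ with $\theta=\theta(\omega)$ and $\dot U_i=T\partial_TU_i=t\partial_tU_i$. These solutions are bounded in $C^\infty$ and tend to $z_0=z(\omega_0)$ as $\omega\to\omega_0$.

In $D\mathcal F(z_0)$, the block of the evolution equations is triangular and invertible by (L2). Its Schur complement is $J$, which is bounded below. So $D\mathcal F(z_0)$ has a bounded left inverse $\Xi$. The map

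$$\mathcal N_\omega(z)=z-\Xi(\mathcal F(z)-\iota\omega)$$

fixes $z(\omega)$ and is $\frac12$-Lipschitz on a ball $B(z_0,3\varrho)$ independent of $\omega$. Shrink the neighborhood of $\omega_0$ so that $\|z(\omega)-z_0\|\le\varrho$.

**Step 3: emulation.** Let $\Pi_n$ be the orthogonal projection onto functions of trigonometric degree at most $n$ in each space variable and algebraic degree at most $n$ in $t$. Let $\omega_n$ be the trigonometric interpolant of $\omega$ on the uniform grid with $(2n+1)^d$ points. For every $K$, smoothness gives

$$\|z(\omega)-\Pi_nz(\omega)\|+\|\omega-\omega_n\|\le C_Kn^{-K}.$$

In orthonormal coordinates, $\Pi_n\mathcal N_{\omega_n}$ is a polynomial map of fixed degree in $O(n^{d+1})$ variables, with bounded coefficients. A network of size $O_K(n^b)$ therefore evaluates it to accuracy $n^{-K}$. Here and below, $b$ may increase but is independent of $K$.

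Starting from $\Pi_nz_0$, the computed iterates satisfy

$$\|z^{(k+1)}-z(\omega)\|\le\tfrac12\|z^{(k)}-z(\omega)\|+O_K(n^{-K}).$$

For large $n$ they stay in the ball. After $O(K\log n)$ iterations, $U_q(1)$ is a trigonometric polynomial within $O_K(n^{-K})$ of the true output in $X$. Clip its Fourier coefficients to a fixed interval containing all true values, so that they stay bounded for every $\omega$.

**Step 4: gluing.** Cover $\Omega$ by finitely many balls $B(\omega_l,\delta_l)$ such that the $l$-th network is valid on $\Omega\cap B(\omega_l,3\delta_l)$. Choose a Fourier projection $\Pi$ of fixed finite rank with $\|\omega-\Pi\omega\|\le\frac12\min_l\delta_l$ on $\Omega$.

Take a smooth partition of unity $\lambda_l$ near $\Pi\Omega$, subordinate to the balls $B(\Pi\omega_l,2\delta_l)$. If $\lambda_l(\Pi\omega)\ne0$, then the $l$-th network is valid at $\omega$. Each $\lambda_l$ is a fixed smooth function of finitely many variables, so it costs $O_K(n)$ weights at accuracy $n^{-K}$.

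The branch network averages the computed Fourier coefficients with these weights, evaluated at $\Pi\omega_n$. The trunk computes the trigonometric basis by taking products of $\cos2\pi x_j$ and $\sin2\pi x_j$.

**Step 5: pooling.** It remains to recover the ordered examples from a mean. Let $t_i=f_i(0)$, and let $\zeta_i$ be the vector of grid values of the $i$-th example. Let the encoder compute $(t_i^l,\ t_i^{l-1}\zeta_i)_{l=1}^m$.

The pooled vector contains the power sums of the $t_i$, divided by $m$. The $t_i$ are uniformly separated on $\Omega$. So their ordered values, and the entries of their inverse Vandermonde matrix, are fixed smooth functions of these power sums. Multiplying the remaining pooled entries by $m$ times this matrix recovers $\zeta_1,\dots,\zeta_m$. This gives $\omega_n$ to accuracy $n^{-K}$ with $O_K(n^b)$ weights.

The complete network has size $O_K(n^b)$ and error $O_K(n^{b-K})$ on $\Omega$. Choosing $K$ with $b/(K-b)\le\kappa$ finishes the proof. ∎

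*Proof of Theorem 5.4.* Let $\Theta_*$ be the disjoint union of the compact coefficient sets. Put $n=r+d$, where $r$ is the largest number of unknown functions.

(a) Fix $\theta_0\in\Theta_*$. By Lemma A.4(a), there is $\mathbf f_0$ in the support of $\mu^{\otimes n}$ whose outputs give a full-rank matrix for each of the models. The coefficients in $\Theta_*$ that fit these outputs form a compact set. Cover it by finitely many neighborhoods from Lemma A.7(a). By compactness, for $(\theta,\mathbf f)$ near $(\theta_0,\mathbf f_0)$, all fitting coefficients in $\Theta_*$ remain in these neighborhoods.

A finite cover of $\Theta_*$ now gives $k<\infty$ and $c_0\in(0,1)$ with the following property. For every $\theta\in\Theta_*$, with probability at least $c_0$, a block of $n$ examples confines the fitting coefficients to finitely many analytic families $\Gamma(w)$ of dimension at most $k$.

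Reserve $k+1$ examples and divide the others into blocks. Given a successful block, apply Lemma A.3 to

$$h(w,f)=G'_{\Gamma(w)}(f)-G_\theta(f),$$

with $\Sigma$ the open set of $w$ for which the two operators differ. Almost surely, the reserved examples exclude all such $w$. For $m>k$, the failure probability is therefore at most $(1-c_0)^{\lfloor(m-k-1)/n\rfloor}$.

(b) For $G'\in\mathcal K$, define the loss $\ell(G')=\frac1m\sum_i\|G'(f_i)-G_\theta(f_i)\|_\infty$. Let $E_\delta$ be the set of $(\theta,\mathbf f)$ for which some $G'\in\mathcal K$ satisfies

$$\ell(G')\le\delta\qquad\text{and}\qquad\|G'-G_\theta\|_{\mathcal O}\ge\varepsilon/2 .$$

This set is closed, so the probability of its section at $\theta$ is upper semicontinuous in $\theta$. As $\delta\downarrow0$, this probability decreases to at most $\eta/3$, by compactness and (a). Since $\Theta_*$ is compact, one $\delta$ makes it less than $\eta/2$ for every $\theta$.

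Choose a compact set $V'\subset X$ that contains all $m$ inputs with probability at least $1-\eta/2$. Let $G_1,\dots,G_N$ be a $\delta/2$-net of $\mathcal K$ in the supremum norm over $V'$. Consider the predictor

$$\frac{\sum_lw_lG_l(f_q)}{\sum_lw_l},\qquad w_l=(\delta-\ell(G_l))_+ .$$

When the inputs lie in $V'$, the denominator is at least $\delta/2$. If also $(\theta,\mathbf f)\notin E_\delta$, the error is less than $\varepsilon/2$.

The losses are means of continuous functions of single examples. Replace inputs and outputs by their trigonometric interpolants, which converge uniformly on compact subsets of $X$. The predictor then has the DeepOSets form with continuous finite-dimensional maps. ReLU networks approximate such maps uniformly on compact sets [11], so the additional error can be made less than $\varepsilon/2$. ∎

## C Proof of Theorem 6.1

Take $\theta=0$ and the constant inputs $c_i=\epsilon i$ for $1\le i\le r$. In both models of (3), the solutions are the same spatially constant functions $u_i(t)=\epsilon i(1+O(\epsilon^{2r}))$.

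Here $J$ is a matrix Fourier multiplier. On a mode where $-\nu\Delta$ has eigenvalue $\lambda$, its $(i,j)$ entry is

$$\int_0^Te^{-\lambda(T-t)}\,e^{-(2r+1)\int_t^Tu_i^{2r}}\,u_i(t)^j\,dt=q_T(\lambda)\,\epsilon^j\big(i^j+O(\epsilon^{2r})\big),$$

uniformly in $\lambda$. The matrix $(i^j)$ is invertible, and $q_T(\lambda)$ is comparable to $(1+\lambda)^{-1}$. For a small fixed $\epsilon$, the map $J:Z^r\to Y^r$ is therefore an isomorphism in both models.

(a) Let $(\theta,f_1,\dots,f_r)$ be near $(0,c_1,\dots,c_r)$. By the implicit function theorem, each model has a small coefficient producing any prescribed outputs near the true ones.

Fit the true outputs with $\mathcal M_2$. At zero coefficients the two operators differ, since their derivatives at $f=0$ are $e^{T\Delta}$ and $e^{2T\Delta}$. They still differ for small coefficients. If $m<r$, use $\mathcal M_1$ instead and change only the $r$-th output.

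(b) It suffices to take $m=r+d-1$. For $\theta=0$ and $f_i=\epsilon'\sin2\pi x_i$ with $i\le d$, we have

$$y_i=\epsilon'e^{-4\pi^2T}\sin2\pi x_i+O(\epsilon'^2)\qquad\text{in }Y.$$

For small $\epsilon'$, the map $(y_1,\dots,y_d)$ has a nondegenerate zero. Such a zero $x_0$ persists on an open set of $(\theta,\mathbf f)$. At $x_0$ the first $d$ rows of $M$ vanish and only $r-1$ rows remain. Hence $M(x_0)v=0$ for some unit vector $v$.

Let $\phi_k$ be $v\chi_k\cos(2\pi n_kx_1)$ normalized in $Z^r$, where the smooth bumps $\chi_k$ shrink to $x_0$. If $n_k\to\infty$ fast enough, then $\phi_k\to0$ weakly and $M\phi_k\to0$ in $Z^m$. By Lemma A.2 and (L1), $J(\theta,\mathbf f)\phi_k\to0$ in $Y^m$.

On the other hand, $J(\theta,c_1,\dots,c_r)$ is bounded below for small $\theta$. Inequality (2) therefore fails for $V=\{c_1,\dots,c_r\}$ and the compact set $\Theta_c=\{\theta\}\cup\{\theta+\phi_k/k:k\ge1\}$. ∎
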